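# Single item lot-sizing with arbitrary capacities: a polynomial-size formulation with gap 1+ε

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study single item lot-sizing with arbitrary time-varying capacities, with or without backlogging. We prove that for every $\varepsilon\in(0,1)$ the $n$-period problem has an extended linear programming relaxation of size $2^{O(1/\varepsilon^2)}n^{O(1/\varepsilon)}$ with integrality gap at most $1+\varepsilon$. One relaxation serves for all non-negative set-up costs and non-negative linear production, storage and backlogging costs. Its size does not depend on the magnitude of the demands or capacities.

The proof decomposes a production plan according to its stock levels, and lets the linear program test the pieces through hash values. The theorem asserts existence: we do not give a polynomial time algorithm for writing the formulation down.

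**Keywords:** lot-sizing, varying capacities, backlogging, approximate extended formulation, communication protocols

## 1 Introduction

Compact tight formulations are available for single item lot-sizing when the capacity is constant. Pochet and Wolsey [23] went further with a compact linear program for non-decreasing capacities, which is exact for Wagner-Whitin costs and non-increasing set-up costs. They ended by asking whether their approach can yield effective formulations when capacities vary arbitrarily.

In that generality a compact description of the convex hull is impossible. Every knapsack polytope is an affine image of such a hull, and knapsack polytopes can require exponential size [20, 24]. Our aim is to show, by a different approach, that polynomial size is recovered as soon as any fixed relative error is accepted. The formulation has four properties.

i) It allows all capacities and demands, and backlogging in any prescribed set of periods.

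ii) It is independent of the costs, so it can be inserted in multi-item models.

iii) Its gap is at most $1+\varepsilon$ for every non-negative linear objective.

iv) For fixed $\varepsilon$, its size is polynomial in the number of periods alone.

We turn to earlier work. The problem is polynomial with constant capacities [9] and $\mathcal{NP}$-hard in general [10]. Constant capacity formulations appear in [21, 22], and with backlogging in [27]. For arbitrary capacities, van Hoesel and Wagelmans [13] gave a fully polynomial approximation scheme, whose dynamic program depends on the costs. Carnes and Shmoys [6] obtained gap 2 with exponentially many inequalities. Approximate extended formulations for lot-sizing were studied by Van Vyve and Wolsey [28].

The closest results concern a single constraint. Bienstock [3] gave polynomial-size relaxations with gap $1+\varepsilon$ for maximum knapsack. Minimum knapsack is the case of our problem with one positive demand and only set-up costs. For it, Bienstock and McClosky [4] reached gap $1+\varepsilon$ with a relaxation that depends on the costs. Bazzi, Fiorini, Huang and Svensson [2] gave a cost-independent relaxation of size $(1/\varepsilon)^{O(1)}n^{O(\log n)}$ and gap $2+\varepsilon$, and extended it to flow cover inequalities. Lot-sizing adds two difficulties. Up to $n$ overlapping constraints can be nearly tight at very different scales, and an error made at each of them must not accumulate over the horizon.

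Several of our tools are borrowed. The link between protocols and formulations comes from [31, 7], and its use with Karchmer-Wigderson games from [14, 11, 2]. The linear program is in the style of Sherali and Adams [26]. The hash function is the low-degree extension of [1], and its analysis under locally consistent distributions is in the spirit of [15]. The backtracking simulation of equality tests follows [8, 19, 12]. The stock tree is a Cartesian tree [29].

**Outline.** Section 2 gives the formulation and the results. Section 3 shows how the linear program can compare a plan with a reference set of set-ups. Section 4 applies this to the stock tree, and Section 5 bounds the gap. Section 6 lists open questions.

## 2 Formulations and Results

### 2.1 The Model and the Main Result

The data are demands $D_t\ge0$, capacities $C_t\ge0$, and a set $T_0$ of periods in which backlogging is forbidden. The variables $x_t,y_t,s_t,r_t$ denote production, set-up, stock and backlog. The set $X$, assumed non-empty, is given by

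$$s_{t-1}-r_{t-1}+x_t=D_t+s_t-r_t\quad\text{for }1\le t\le n,\tag{1}$$

$$s_0=r_0=s_n=r_n=0,\qquad r_t=0\quad\text{for }t\in T_0,\tag{2}$$

$$0\le x_t\le C_ty_t,\quad s_t,r_t\ge0,\quad y_t\in\{0,1\}\quad\text{for }1\le t\le n.\tag{3}$$

Let $\mathrm{OPT}$ be the minimum of $\sum_t(p_tx_t+q_ty_t+h_ts_t+b_tr_t)$ over $X$.

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is a polyhedron $Q\supseteq X$, depending only on $C,D,T_0$ and $\varepsilon$, such that*

*i) $Q$ has an extended formulation with $2^{O(1/\varepsilon^2)}n^{O(1/\varepsilon)}$ variables and constraints, and*

*ii) for all $p,q,h,b\ge0$, the minimum of the objective over $Q$ is at least $\mathrm{OPT}/(1+\varepsilon)$.*

By separation, ii) says that every point of $(1+\varepsilon)Q$ dominates a point of $\operatorname{conv}(X)$. Applying this to each item gives the following.

**Corollary 1.** *Consider items with sets $X^i$ of the form (1)-(3), non-negative costs, and linking constraints $\sum_iA^iz^i\le a$ with $A^i\ge0$. Let $\mathrm{DW}(a)$ be the bound obtained with $z^i\in\operatorname{conv}(X^i)$, and $\mathrm{LP}(a)$ the bound obtained with $z^i\in Q^i$. Then*
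$$\mathrm{DW}((1+\varepsilon)a)/(1+\varepsilon)\le\mathrm{LP}(a)\le\mathrm{DW}(a).$$

Throughout the proof $L_0$ is a large absolute constant, and
$$K=\lceil1/\varepsilon\rceil,\qquad L=\lceil\log_2n\rceil+K+L_0,\qquad N=2^L,$$
$$M=N^2,\qquad\Delta=N^{-4},\qquad\delta=N^{-5},\qquad\eta=L^{-4}.$$
All constants hidden in $O(\cdot)$ are absolute.

### 2.2 Plans and Rounded Values

A *plan* is a vertex of the polyhedron (1)-(3) with $y$ fixed to 1. Let $\Omega$ be the set of plans. In a plan, $I_t=s_t-r_t$ is the net stock. Period $t$ is *idle* if $x_t=0$, *full* if $x_t=C_t>0$, and *fractional* otherwise. The set of full periods is $B$.

An interval $(k,l]=\{k+1,\dots,l\}$ is a *regeneration interval* if $I_k=I_l=0$ and $I_t\ne0$ for $k<t<l$. At a vertex of a flow polyhedron, the arcs strictly between their bounds form a forest. Hence $s_tr_t=0$, and each regeneration interval has at most one fractional period. In particular, every $x_t$ and $I_t$ is a combination of the capacities and demands with coefficients $0,\pm1$.

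If $2^i\le|a|<2^{i+1}$, let $\hat a$ be $a$ rounded towards zero to a multiple of $\delta2^i$. Put $\hat0=0$. Then $|a-\hat a|\le\delta|\hat a|$. The next lemma is a form of an observation of Goemans, see [25].

**Lemma 1.** *As the plan ranges over $\Omega$, the numbers $\hat x_t$ and $\hat I_t$ take $N^{O(1)}$ values.*

*Proof.* Suppose that $2m$ different exponents $i$ occur. Keeping every second one gives $m$ positive combinations, each more than twice the preceding one. Their $2^m$ subset sums are distinct. Each sum is a combination of $2n$ numbers with integer coefficients in $[-m,m]$. Thus $2^m\le(2m+1)^{2n}$, so $m=O(nL)$. Each exponent accounts for $O(1/\delta)$ values. □

Put $\varphi_t(\sigma)=h_t\sigma^++b_t(-\sigma)^+$. The rounded cost of period $t$ is the following function on $\Omega$:
$$c_t=q_t\mathbf 1[x_t>0]+p_t\hat x_t+\varphi_t(\hat I_t).$$
For an interval $v$ we write $c(v)=\sum_{t\in v}c_t$.

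### 2.3 The Extended Formulation

A *planner*, who knows a plan $z\in\Omega$, is questioned by an *auditor*, who knows the costs. Both know $C,D,T_0$ and $\varepsilon$. In an *interview* they exchange $O(KL)$ bits. The auditor first names one of $N^{O(K)}$ routines. The routine prescribes each bit of the planner as a function of $z$ and the earlier bits. The auditor is unrestricted and may toss coins.

The routines are those used below. They consist of stating a quantity of $O(L)$ bits (such as $\hat x_t$, $\hat I_t$ or the status of a period), playing the game of Fact 1, or carrying out the search of Proposition 1. None of the planner's rules involves the costs.

Each complete or partial transcript determines the set of plans for which the planner's bits obey the routine. Let $\mathcal R_j$ be the family of intersections of at most $j$ such sets. For a signed measure $\mu$ on $\Omega$, write $\mathbb Ef=\sum_z\mu(z)f(z)$. We call $\mathbb E$ a *pseudo-distribution of level $j$* if
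$$\mathbb E1=1,\qquad\mu(R)\ge0\quad\text{for all }R\in\mathcal R_j.\tag{4}$$

Fix a large absolute constant $d$. The polyhedron $Q$ consists of the points $(x,y,s,r)$ of the linear relaxation of (1)-(3) for which some pseudo-distribution of level $d$ satisfies, for all $t$,
$$y_t\ge\mathbb E\mathbf 1[x_t(z)>0],\quad x_t\ge\mathbb E\hat x_t(z),\quad s_t\ge\mathbb E\hat s_t(z),\quad r_t\ge\mathbb E\hat r_t(z).\tag{5}$$

Constraints (4)-(5) involve only the numbers $\mu(R)$, $R\in\mathcal R_d$. We take these as variables. They range over a linear subspace, described by at most $|\mathcal R_d|=N^{O(K)}$ equations. This proves Theorem 1 i).

For fixed binary $y$, the polyhedron (1)-(3) is a face of the one with $y=1$, and its recession cone is non-negative. So each point of $X$ dominates a convex combination of plans that produce only where $y_t=1$. Hence $X\subseteq Q$. After rescaling $\varepsilon$, Theorem 1 ii) follows from (5) and the next result.

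**Theorem 2.** *For non-negative costs, every pseudo-distribution of level $d$ satisfies $\mathbb E\sum_tc_t\ge(1-O(\varepsilon))\,\mathrm{OPT}$.*

From now on the costs are fixed and $\mathrm{OPT}>0$. Call a function *simple* if it is a non-negative combination of indicators of members of $\mathcal R_j$, with $j$ bounded. We use three rules.

*Experiments.* An experiment is a bounded number of interviews, chosen adaptively. The probability $\pi_\omega(z)$ of outcome $\omega$ on plan $z$ is a non-negative multiple of one such indicator, and $\sum_\omega\pi_\omega=1$. So $\Pr(\omega)=\mathbb E\pi_\omega$ is a true probability distribution, and every outcome of positive probability arises from an actual plan. By linearity, the probability of an event is unchanged by adding interviews or reordering independent ones.

*Conditioning.* If $f$ is simple and $\mathbb Ef>0$, then $g\mapsto\mathbb E[fg]/\mathbb Ef$ is a pseudo-distribution supported on $\{f>0\}$. Its level is lower by a constant. Terms with $\mathbb Ef=0$ may be ignored, because the complement of each member of $\mathcal R_j$ is a disjoint union of members of $\mathcal R_j$. A statement holds *under* a pseudo-distribution if it holds for every plan in its support.

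*Comparison.* Write $f\preceq g$ if $\mathbb Ef\le\mathbb Eg$ for all pseudo-distributions of a large enough constant level. By conditioning, this relation may be multiplied by a simple function.

Each proof below uses a bounded number of interviews at a time, and invokes only earlier statements, after a bounded number of conditionings. Thus a constant $d$ suffices, and we no longer mention levels.

## 3 Locating Deviations from a Reference Set

Let the auditor hold a set $A$ of periods. The elements of $Z=A\triangle B$ are called *deviations*. We use two known facts.

**Fact 1** [16]. *Suppose that a Boolean function has a circuit of fan-in two and depth $O(L)$. Two parties holding inputs with different function values can deterministically find a coordinate in which the inputs differ, using $O(L)$ bits.*

This applies to parities of at most $n$ bits. It also applies to the conjunction of two linear inequalities in $n$ bits with real coefficients. Indeed, the coefficients can be replaced by integers with $O(n\log n)$ bits [17], and these can be added and compared in logarithmic depth [30].

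**Fact 2** [18]. *Suppose that a public-coin protocol with at most $2^m$ input pairs errs with probability at most $\alpha/2$ on each. Then there is a list of $O(m/\alpha^2)$ coin sequences such that a uniform choice from the list errs with probability at most $\alpha$ on each pair.*

The usual error bounds for hashing concern one actual plan. We need them for pseudo-distributions.

Put $\alpha=L^{-8}$, $\nu=\lceil\sqrt L\rceil$ and $n'=\lceil L/\log_2\nu\rceil$. Let $\mathbb F$ be a field of characteristic two with $L^{10}\le|\mathbb F|<2L^{10}$. Write each period $u$ with digits $u_1,\dots,u_{n'}$ in base $\nu$. For a *seed* $a\in\mathbb F^{n'}$, which has $O(L)$ bits, define
$$\psi_a(S)=\sum_{u\in S}\prod_ja_j^{u_j}.$$
Note that $\psi_a(S\cap Z)=\psi_a(S\cap B)+\psi_a(S\cap A)$. Only $N^{O(K)}$ sets $S$ will occur.

**Lemma 2.** *For fixed $u\in S$ and a uniform seed $a$, $\Pr(u\in Z\text{ and }\psi_a(S\cap Z)=0)\le\alpha$.*

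*Proof.* Condition on $u\in Z$. Let $\Psi_j$ be the sum of $\prod_{i\le j}a_i^{t_i}$ over those $t\in S\cap Z$ that agree with $u$ in all digits beyond the $j$-th. Then $\Psi_0=1$ and $\Psi_{n'}=\psi_a(S\cap Z)$.

Now $\Psi_j$ is a polynomial in $a_j$ of degree less than $\nu$. Its coefficients depend only on $a_1,\dots,a_{j-1}$ and the plan, and one of them is $\Psi_{j-1}$. The planner can state the contribution of $B$ to all coefficients in $\nu\log_2|\mathbb F|=O(L)$ bits, before $a_j$ is drawn. Hence
$$\Pr(\Psi_j=0)\le\Pr(\Psi_{j-1}=0)+\nu/|\mathbb F|.$$
Summing over $j$ gives the result. □

A *query procedure* is a binary decision tree of depth at most $T=O(KL)$, known to both parties. At each node, either the planner sends a bit determined by the plan, or one asks whether $S\cap Z$ is empty for a set $S$ attached to the node.

**Lemma 3.** *A query procedure can be run in one interview, with correct planner's bits but possibly wrong answers to the queries. Let $U$ be the union of the sets $S$ that receive the answer "empty".*

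*i) Any subsequent experiment finds an element of $U\cap Z$ with probability at most $6T\alpha$.*

*ii) If the auditor selects a query $S$ answered "non-empty", a subsequent experiment finds an element of $S\cap Z$, except with probability at most $T\alpha$.*

*Both probabilities are taken over the run and the experiment together.*

*Proof.* The auditor sends a uniform seed $a$. Each query is replaced by the test $\psi_a(S\cap B)=\psi_a(S\cap A)$. Cut the tree into blocks of depth $\lfloor\frac12\log_2L\rfloor$. Within a block, the input of each party is a list of at most $\sqrt L$ bits and field elements.

To traverse a block, the parties repeat the following step with public coins. They compare three random parities of the concatenated inputs of all tests answered "equal" on the current path in the block. If a parity differs, they move up one edge. Otherwise, unless they are at a leaf of the block, they move down, using the planner's bit or three fresh parities of the next test.

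An answer "unequal" is always right. So each step reduces the distance to the correct leaf with probability at least $7/8$, and increases it by at most one. The correct leaf is never left. After $O(\log L)$ steps it has been reached with probability at least $1-\alpha/2$. If the walk ends at an inner node, the parties finish the block with true planner's bits and answers "empty".

By Fact 2, the coins for a block can be replaced by $O(\log L)$ bits sent by the auditor. The whole run therefore takes $O(KL)$ bits.

The planner can state the whole input list of a block in a separate interview. Given this list and the transcript preceding the block, the course of the block depends only on fresh coins. Hence, for every depth $j$,
$$\Pr(\text{the answer at depth }j\text{ disagrees with the test }\psi_a(S\cap Z)=0)\le\alpha.\tag{6}$$
If $\psi_a(S\cap Z)\ne0$, then some binary coordinate of the hash is a parity distinguishing $S\cap B$ from $S\cap A$. Fact 1 finds an element of $S\cap Z$. This proves ii).

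For i), make an independent second run with seed $a'$. Consider the event that the first run has a query $S$ at depth $j$ with
$$\psi_a(S\cap Z)\ne0=\psi_{a'}(S\cap Z).$$
Here an element of $S\cap Z$ can be found without using $a'$. By Lemma 2 the event has probability at most $\alpha$, and the same holds with the runs exchanged. If the runs first differ at depth $j$, then one of these two events occurs, or one run makes the error in (6). So they differ with probability at most $4T\alpha$.

Suppose that an experiment following the first run finds $u\in S\cap Z$, where $S$ was answered "empty". Then the runs differ, or the second run makes an error (6), or $\psi_{a'}(S\cap Z)=0$. The last case has probability at most $\alpha$ by Lemma 2. The total is at most $6T\alpha$. □

Rank the periods by non-decreasing capacity, and fix at most one excluded period $f$. For $P\in\{0,\dots,n\}^3$ let
$$\mathrm{Box}[P]=\{u\ne f:\ P_1<u\le n-P_2,\ \operatorname{rank}(u)>P_3\}.$$
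A *sweep* is a sequence of such points that starts at a point $P^0$ known to both parties, adds a unit vector at each step, and ends with third coordinate $n$. It may depend on the plan.

Each step removes at most one period from the box. We order $\mathrm{Box}[P^0]$ by letting $u$ *precede* $u'$ if $u$ is removed later than $u'$.

**Proposition 1.** *Given a sweep and a set $A$, there is an interview, called a search, that either fails or returns an ordered list $F$ of at most $K$ deviations and a set $S\supseteq F$. If $|F|=K$, then $S$ is the initial segment ending with the last element of $F$. Otherwise $S=\mathrm{Box}[P^0]$.*

*For some $\beta=O(L^{-6})$, the search fails with probability at most $\beta$, and any subsequent experiment finds a deviation in $S\setminus F$ with probability at most $\beta$.*

*Proof.* We first describe a query procedure that, given correct answers for an arbitrary set $Z$, finds the first element of $Z$ in the order.

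Query $\mathrm{Box}[P^0]$, and stop if it misses $Z$. Otherwise let $P$ be the last point of the sweep whose box meets $Z$, and let $P'$ be its successor. Maintain bounds $P^-\le P\le P^+$, initially $0$ and $n$ in each coordinate. Query the box of $O=\lceil(P^-+P^+)/2\rceil$.

- If it misses $Z$, then $P\not\ge O$. The planner names the coordinate $i$ that is last to reach $O_i$ along the sweep, counting "never" as last. Then $P_i<O_i$, and we set $P_i^+=O_i-1$.
- If it meets $Z$, then $P'\not\le O$. The planner names the coordinate $i$ that is first to exceed $O_i$. Then $P'_i>O_i$, so $P_i\ge O_i$. If $P_i^-<P_i^+$, we set $P_i^-=O_i$. Otherwise $P\to P'$ is the unique step taking coordinate $i$ from $O_i$ to $O_i+1$. The planner then announces $P$, the period removed, and its status.

Each round but the last halves one of three ranges, up to rounding, so the depth is $O(L)$. Repeat this up to $K$ times, deleting the periods already found from all queries. We cut the tree off at the resulting depth $T=O(KL)$ and complete it arbitrarily where wrong answers leave it undefined.

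Run the procedure by Lemma 3. Let $U^+$ consist of $U$ and the announced periods whose status shows that they are not deviations. Declare failure if a set answered "non-empty" lies in $U^+$.

In case of failure, Lemma 3 ii) yields an element of $U^+\cap Z=U\cap Z$, except with probability $T\alpha$. By Lemma 3 i), failure therefore has probability at most $\beta:=7T\alpha$.

Without failure, all answers are correct for the complement $Z'$ of $U^+$. Thus $F$ lists the first $K$ elements of $Z'$ in the box, or all of them if there are fewer. They are true deviations, since they avoid $U^+$. Also $S\setminus F\subseteq U$, so Lemma 3 i) gives the last assertion. □

## 4 The Stock Tree and its Audit

### 4.1 Nodes, Prices and Inversions

Each plan defines a forest of intervals, called *nodes*. The roots are the regeneration intervals. The *interior* indices of $v=(k,l]$ are those with $k<t<l$. If there are any, $v$ has children $(k,m]$ and $(m,l]$, where $m$ is the first interior index minimizing $|\hat I_m|$.

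The *height* of $v$ is $H(v)=\max(|\hat I_k|,|\hat I_l|)$. By induction, $|\hat I_t|\ge H(v)$ at interior indices, and both children have height $|\hat I_m|$. Put
$$\mathrm{Box}(v,\theta)=\{u\in v:\ u\text{ is not fractional},\ MC_u>\theta\},\qquad\mathrm{Box}(v)=\mathrm{Box}(v,H(v)).$$
Boxes shrink as one descends the forest.

We regard $k,l,\hat I_k,\hat I_l$ and the fractional period of $v$, if any, as part of the name of $v$. By Lemma 1 there are $N^{O(1)}$ names.

The *spine* of $v$ is the chain of nodes inside $v$, including $v$, that contain period $\lceil(k+l)/2\rceil$. The other children of spine nodes are the *branches* of $v$. Roots are *principal of depth 0*. Branches of a principal node of depth $i$ are *principal of depth $i+1$*. A branch has at most half the length of $v$, so all depths are less than $L$.

**Example 1.** Let $(I_0,\dots,I_8)=(0,4,64,16,2,32,8,128,0)$. The spine of the root is $(0,8]$, $(0,4]$, $(1,4]$, $(3,4]$, with heights $0,2,4,16$. The branches are $(4,8]$, $(0,1]$ and $(1,3]$.

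Let $J=2L+2$, and let $\tau_0<\dots<\tau_J$ be the sequence
$$0,\quad2^{-2L}\mathrm{OPT},\quad2^{-2L+1}\mathrm{OPT},\quad\dots,\quad\mathrm{OPT},\quad\infty.$$
The *price* $\gamma_u$ of period $u$ is the largest $\tau_j$ not exceeding $q_u+p_u\hat C_u$.

An *inversion* of a set $Y$ in a set $S$ consists of a period $u\in S\setminus Y$ and $K$ periods of $S\cap Y$ with price at least $\gamma_u$. An inversion of $B$ in a box provides an idle period that is cheap compared with the plan. It will be used to repair rounding errors.

### 4.2 Reports

Suppose that $v$ is a node. A *report* on $v$ specifies a spine node $w$ and a number $\theta$ such that $H(w)\le\theta$, and $\theta\le|\hat I_t|$ for all interior $t$ of $w$. It is of one of three types.

- **Type 0.** Here $w=v$ and $\theta=H(v)$.
- **Type 1.** Here $\theta>H(w)$. The report exhibits an inversion of $B$ among the non-fractional $u\in w$ with $MC_u\ge\theta$.
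- **Type 2.** Here $w\ne v$ and $\theta=H(w)$. The report names the sibling $w'$ of $w$, and exhibits an inversion of $B$ in $\mathrm{Box}(w)\cup\mathrm{Box}(w')$.

All of this is true of every plan that can produce the report. The report also contains a *guess* $\hat A\subseteq\mathrm{Box}(w,\theta)$, which has no inversion in $\mathrm{Box}(w,\theta)$. A *discrepancy* is a period of that box on which $\hat A$ and $B$ disagree.

**Proposition 2.** *For each $v$ there is a family of reports $\omega$, with simple weight functions $\pi_\omega$, such that the following holds for every pseudo-distribution under which $v$ is a node.*

*i) $1-\eta\le\sum_\omega\mathbb E\pi_\omega\le1$.*

*ii) Let each $\omega$ be followed by an experiment, which on plan $z$ finds a discrepancy with probability $\mathrm{err}_\omega(z)$. Then $\sum_\omega\mathbb E[\pi_\omega\,\mathrm{err}_\omega]\le\eta$.*

*Proof.* Define a sweep starting from $\mathrm{Box}(v)$. At a spine node $w$ with spine child $w^+$, first raise the third coordinate to $|\{u:MC_u\le H(w^+)\}|$. Then shorten the time interval from $w$ to $w^+$. At the last spine node, raise the third coordinate to $n$.

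Search $j$ is the search of Proposition 1 with $A_j=\{u:\gamma_u<\tau_j\}$. Its output is $(F_j,S_j)$. Call it *high* if it succeeds and $F_j$ contains an idle period, and *low* otherwise. Let $\mathrm{hi}_j(z)$ and $\mathrm{lo}_j(z)=1-\mathrm{hi}_j(z)$ be the corresponding probabilities. We have $\mathrm{hi}_0=0$, and we put $\mathrm{hi}_{J+1}=1$. Then
$$\sum_{j=0}^J\mathrm{lo}_j\,\mathrm{hi}_{j+1}=1+\sum_{j=0}^{J-1}\mathrm{hi}_j\,\mathrm{lo}_{j+1}.\tag{7}$$

Suppose that search $j$ is high, with idle $u\in F_j$, and that search $j+1$ succeeds and is low. If $u\in S_{j+1}$, then $u$ is a deviation missed by search $j+1$. Otherwise $F_{j+1}$ consists of $K$ full periods preceding $u$, all of price at least $\tau_{j+1}$. They are deviations from $A_j$ lying in $S_j$, and search $j$ has missed at least one. Hence $\mathbb E[\mathrm{hi}_j\mathrm{lo}_{j+1}]\le3\beta$.

The reports come from the outcomes counted on the left of (7) in which no search fails.

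If $|F_j|<K$, we issue a report of type 0 with guess $(A_j\triangle F_j)\cap\mathrm{Box}(v)$. This is always the case for $j=J$.

Otherwise let $u$ be the first idle period in $F_{j+1}$. As $\gamma_u\le\tau_j$, it forms an inversion with $F_j$. Let $u^*$ be the last of these $K+1$ periods in the order. Put $j^*=j+1$ if $u^*=u$, and $j^*=j$ otherwise. The planner says where the sweep removes $u^*$.

- If $u^*$ is removed while the third coordinate is raised at $w$, we issue type 1 with $\theta=MC_{u^*}$.
- If $u^*$ is removed while the interval is shortened to $w$, we issue type 2.

In both cases the inversion lies in the required set, and all of $\mathrm{Box}(w,\theta)$ strictly precedes $u^*$. The guess is $(A_{j^*}\triangle F_{j^*})\cap\mathrm{Box}(w,\theta)$.

Every guess contains all periods of its box with price below some threshold, and fewer than $K$ others. So it has no inversion.

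Let $\pi_\omega$ be the probability of the outcome, divided by $1+3J\beta$. Since $J\beta=O(L^{-5})$, part i) follows from (7) and the bound on failures. A discrepancy is a deviation missed by one of the two searches. Thus the sum in ii) is at most $2(J+1)\beta\le\eta$. □

We append two numbers to each report. Let $w=(k,l]$. Let $e$ be its fractional period, or $e=l$ if there is none. The other periods of $w$ are *large* if they lie in $\mathrm{Box}(w,\theta)$, and *small* otherwise.

For small $u$, let $C'_u$ be $C_u$ rounded down to a multiple of $\delta\theta$, with $C'_u=0$ if $\theta=0$. Let $\xi_t$ be the sum of $C'_u$ over the small full periods $u\le t$. As $C_u\le\theta/M$, it takes $N^{O(1)}$ values. The planner appends $\hat x_e$ and $\xi_l$. This refinement does not affect Proposition 2.

Given a pseudo-distribution, call $\omega$ *reliable* if, conditionally on $\omega$, no experiment of at most three interviews finds a discrepancy with probability above $\sqrt\eta$. By ii), the unreliable reports have total weight at most $\sqrt\eta$.

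### 4.3 Each Period is Counted Almost Once

Fix a period $t$, and let $v_i$ be the principal node of depth $i$ containing it. Let $\mathrm{In}_i^t$ be the sum of $\pi_\omega$ over the reports on $v_i$ with $t\in w$. Let $\mathrm{Out}_i^t$ be the sum over those with $t\notin w$. Both are zero if $v_i$ does not exist. They are simple functions, since the planner can name $v_i$. Put $\mathrm{Out}_{-1}^t=1$.

**Lemma 4.** $\sum_{i\ge0}\mathrm{Out}_{i-1}^t\,\mathrm{In}_i^t\preceq1+2L\eta$.

*Proof.* We drop the index $t$. First we show that $\mathrm{In}_{i-1}\mathrm{Out}_i\preceq\eta$ for $i\ge1$.

Condition on $v_{i-1}$, on $v_i$, and on a report counted in $\mathrm{Out}_i$. These conditions have total weight at most 1. The report is not of type 0, so it exhibits an inversion of $B$ in $\mathrm{Box}(v_i)$.

Now take a report on $v_{i-1}$ with $t\in w$. The branch $v_i$ is a proper descendant of $w$. Hence $H(v_i)\ge\theta$ and $\mathrm{Box}(v_i)\subseteq\mathrm{Box}(w,\theta)$. The guess has no inversion, so one of the $K+1$ exhibited periods is a discrepancy. Proposition 2 ii) gives the bound.

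By Proposition 2 i), we have $\mathrm{In}_i\preceq1-\mathrm{Out}_i$. For $i\ge1$ it also gives
$$\mathrm{Out}_{i-1}\mathrm{Out}_i\succeq(1-\eta)\mathrm{Out}_i-\mathrm{In}_{i-1}\mathrm{Out}_i\succeq\mathrm{Out}_i-2\eta.$$
So $\mathrm{Out}_{i-1}\mathrm{In}_i\preceq\mathrm{Out}_{i-1}-\mathrm{Out}_i+2\eta$ for all $i\ge0$, and the sum telescopes. □

## 5 The Formulation Has Gap 1+ε

A *draft* for $v=(k,l]$ is an approximate solution on $v$. It consists of:

- quantities $0\le x'_t\le C_t$ for $t\in v$;
- net stocks $\sigma_k,\dots,\sigma_l$ with $\sigma_k=\hat I_k$ and $\sigma_l=\hat I_l$, such that $|\sigma_t|\ge H(v)/2$ at interior indices and $\sigma_t\ge0$ for $t\in T_0$;
- a set of *spares*, which are periods $u\in v$ with $x'_u=0$.

The *shortage* at $t$ is $\lambda_t=(\sigma_t-\sigma_{t-1}+D_t-x'_t)^+$. Let $\rho(u,t)$ be the minimum of $MC_u$ and of the numbers $2|\sigma_j|$ with $\min(u,t)\le j<\max(u,t)$. For each $t$ we require
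$$\lambda_t\le\Delta H(v),\qquad\text{or}\qquad\lambda_t\le\Delta\rho(u,t)\ \text{ for some spare }u.\tag{8}$$

The cost of the draft is $\sum_{t\in v}(q_t\mathbf 1[x'_t>0]+p_tx'_t+\varphi_t(\sigma_t))$, plus $2\gamma_u$ for each spare $u$. The draft is *strong* if some spare has $MC_u\ge H(v)$.

Let $g(v)$ and $G(v)$ be the infimum costs of a draft and of a strong draft, each capped at $\mathrm{OPT}$. They depend only on $k,l,\hat I_k,\hat I_l$, and $0\le g\le G$.

*Proof of Theorem 2.* We proceed through four claims.

**Claim 1.** *If $v$ has children $v'$ and $v''$, in either order, then $G(v)\le G(v')+g(v'')$.*

*Proof of Claim 1.* The children have a common height $H'\ge H(v)$. Join a strong draft for $v'$ to a draft for $v''$. All interior stocks have absolute value at least $H'/2$, and some spare $u$ has $MC_u\ge H'$. Thus $\rho(u,t)\ge H'$ for all $t\in v$. So (8) holds and the joined draft is strong. □

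**Claim 2.** $\mathbb E\sum_{v\text{ root}}g(v)\ge(1-2\varepsilon)\mathrm{OPT}$.

*Proof of Claim 2.* Let $\Pi(l)$ be the minimum of $\sum g$ over the partitions of $(0,l]$ into intervals with zero boundary stocks. For such an interval $v=(k,l]$, the number $g(v)-\Pi(l)+\Pi(k)$ is non-negative. Multiply it by the indicator that $v$ is a root, and sum. Since the roots of each plan partition $(0,n]$, we get $\mathbb E\sum g(v)\ge\Pi(n)$.

Consider drafts for such a partition, of total cost $\Gamma<\mathrm{OPT}$. All heights are zero, so each positive shortage $\lambda_t$ has a spare $u$ as in (8). Produce $\lambda_t$ at $u$ and carry it forwards or backwards to $t$.

In total, a spare produces at most $n\Delta MC_u\le C_u/N\le\hat C_u$. Each $\sigma_j$ changes by at most $2n\Delta|\sigma_j|\le\varepsilon|\sigma_j|$, and so keeps its sign. Every period now receives at least its demand. Reducing flow along paths removes any excess without raising the cost, and gives a point of $X$.

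As $\Gamma<\mathrm{OPT}$, no spare has price $\mathrm{OPT}$. Hence $q_u+p_u\hat C_u\le2\gamma_u+\mathrm{OPT}/N^2$ for each spare. It follows that $\mathrm{OPT}\le(1+\varepsilon)\Gamma+\varepsilon\,\mathrm{OPT}$. Thus $\Pi(n)\ge(1-2\varepsilon)\mathrm{OPT}$. □

**Claim 3.** *Let $\omega$ be a reliable report, and let $\mathbb E'$ denote conditioning on $\omega$. There are $x',\sigma$ on $w$ that satisfy the conditions of a draft other than (8), and such that:*

*i) $|\sigma_t|\ge\theta/2$ at interior indices, and all shortages are at most $\Delta\theta$;*

*ii) their cost is at most $(1+O(\sqrt\eta))\,\mathbb E'c(w)$;*

*iii) $x'_u=0$ for every period $u$ that is idle under $\mathbb E'$.*

*Proof of Claim 3.* Let $w=(k,l]$. Each triple $(\xi_{t-1},\mathbf 1[t\in B],\xi_t)$ has a true distribution under $\mathbb E'$, and consecutive triples agree on their common marginal. Glue them into a Markov chain, and choose a trajectory of positive probability whose small periods have at most average cost.

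This gives a set $B'$ of small periods with $\sum_{u\in B'}C'_u=\xi_l$. None of them is idle under $\mathbb E'$. Moreover $\sum_{u\in B'}(q_u+p_u\hat C_u)$ is at most the expected rounded set-up and production cost of the small periods.

Produce at capacity in $B'$ and in the large periods of $\hat A$. Put $x'_e=\min(C_e,(1+\delta)\hat x_e)$, which is at least $x_e$. Produce nothing elsewhere. By reliability, each large period of $\hat A$ is full with probability at least $1-\sqrt\eta$. This proves iii), and also ii) for the set-up and production costs.

Define
$$\sigma_t=\hat I_k+\sum_{k<u\le t}(x'_u-D_u)\quad(t<e),\qquad\sigma_t=\hat I_l-\sum_{t<u\le l}(x'_u-D_u)\quad(t\ge e).$$
Let $\bar\sigma_t(Y)$ be the same expression when the large periods of $Y$ produce at capacity and the other periods produce nothing.

The small periods have total capacity at most $n\theta/M$, and each boundary stock is rounded by at most $\delta\theta$. For interior $t$ we have $\theta\le|\hat I_t|$. Hence, in every plan compatible with $\omega$, the set $Y=B$ satisfies
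$$|\bar\sigma_t(Y)-\hat I_t|\le|\hat I_t|/N.\tag{9}$$

Ask for $\hat I_t$. If $Y=\hat A$ violates (9), then Fact 1 finds a discrepancy. So with probability at least $1-\sqrt\eta$ it satisfies (9), and then $|\sigma_t-\hat I_t|\le2|\hat I_t|/N$. As $\sigma_t$ is a fixed number, it has an allowed sign, $|\sigma_t|\ge\theta/2$, and
$$(1-\sqrt\eta)\,\varphi_t(\sigma_t)\le(1+2/N)\,\mathbb E'\varphi_t(\hat I_t).$$
This completes ii).

A shortage can occur only at $e$. Summing (1) over $w$ shows that $Y=B$ satisfies
$$\hat I_l-\hat I_k+\sum_{u\in w}D_u-\sum_{u\in Y\text{ large}}C_u-\xi_l-x'_e\le(n+2)\delta\theta.\tag{10}$$
The report fixes all coefficients of (10). If $\hat A$ violated it, Fact 1 would find a discrepancy with probability one. So $\hat A$ satisfies it. Since $\sum_{u\in B'}C_u\ge\xi_l$, we obtain $\lambda_e\le(n+2)\delta\theta\le\Delta\theta$. □

There are $N^{O(1)}$ tests (9) and (10) in all, and they do not involve the costs. They are therefore admissible routines.

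Put $\kappa=1+2/K$. Let $\Phi(v)$ be the sum of $\pi_\omega$ over the reports on $v$ of types 1 and 2. Define the simple functions
$$V(v)=\Phi(v)G(v)+\sum_{\omega\text{ of type }0}\pi_\omega\,\kappa\,c(v),\qquad W_\omega=\kappa\,c(w)+\sum_{v'}V(v').$$
The last sum runs over the branches $v'$ of $v$ that are disjoint from $w$. For type 0 it is empty.

**Claim 4.** *For some $\zeta=1+O(\sqrt\eta)$, the following holds for every pseudo-distribution under which $v$ is a node.*

*i) $g(v)\le\zeta\,\mathbb EV(v)$.*

*ii) If a fixed inversion of $B$ in $\mathrm{Box}(v)$ is present under $\mathbb E$, then*
$$G(v)\le\zeta\sum_{\omega\text{ of type }1,2}\mathbb E[\pi_\omega W_\omega].$$

*Proof of Claim 4.* The reliable reports have total weight at least $1-2\sqrt\eta$. In this proof, $\lesssim$ means $\le$ up to a factor $1+O(\sqrt\eta)$.

i) For a reliable report of type 0, Claim 3 gives a draft for $v$, so $g(v)\lesssim\mathbb E[c(v)\mid\omega]$. For the other types use $g\le G$. Now average.

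ii) A guess has no inversion, so no report of type 0 is reliable. It suffices to prove $G(v)\lesssim\mathbb E'W_\omega$ for each reliable $\omega$, where $\mathbb E'$ is conditioned on $\omega$.

Let $u$ be the idle period of the inversion exhibited by $\omega$. Let $\bar w$ be $w$ for type 1, and the parent of $w$ for type 2.

Apply Claim 1 along the spine from $v$ to $\bar w$. The slack at each step depends only on the names of three nodes, so it is a simple function. Summing the slacks gives
$$G(v)\le G(\bar w)+\mathbb E'\sum_{v'}g(v')\lesssim G(\bar w)+\mathbb E'\sum_{v'}V(v'),\tag{11}$$
where $v'$ runs over the branches disjoint from $\bar w$. The second step is part i), conditioned on $v'$ being such a branch.

*Type 1.* Take the solution of Claim 3 and add the spare $u$. Then $\rho(u,t)\ge\theta$ throughout $w$, so we have a strong draft. The $K$ full periods of the inversion give $K\gamma_u\le\mathbb E'c(w)$. Hence $G(\bar w)\lesssim\kappa\,\mathbb E'c(w)$.

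*Type 2.* Claim 3 gives a draft for $w$. Consider the reports $\omega'$ on the sibling $w'$ that are reliable for $\mathbb E'$. If $\omega'$ has type 1 or 2, use Claim 1 in the form
$$G(\bar w)\le g(w)+G(w')\lesssim\mathbb E'c(w)+G(w').$$

If $\omega'$ has type 0, Claim 3 gives a draft for $w'$ as well. Add the spare $u$ to whichever of the two drafts contains it. This is allowed by Claim 3 iii), and it makes that draft strong. The inversion gives $K\gamma_u\le\mathbb E'c(w)+\mathbb E'[c(w')\mid\omega']$. By Claim 1,
$$G(\bar w)\lesssim\kappa\,\mathbb E'c(w)+\kappa\,\mathbb E'[c(w')\mid\omega'].$$
Averaging over $\omega'$ yields $G(\bar w)\lesssim\mathbb E'[\kappa\,c(w)+V(w')]$.

For both types, (11) now gives $G(v)\lesssim\mathbb E'W_\omega$. □

We can now finish the proof of Theorem 2. Let $\chi_i(v)$ indicate that $v$ is principal of depth $i$. Put $\mathrm{act}_i(v)=\chi_i(v)\,\mathrm{Out}_{i-1}^t$ for $t\in v$. This does not depend on the choice of $t$, because a branch is either inside a spine node or disjoint from it. Let
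$$\Gamma_i=\sum_v\mathbb E[\mathrm{act}_i(v)V(v)].$$
Claims 2 and 4 i) give $(1-2\varepsilon)\mathrm{OPT}\le\zeta\Gamma_0$. Also $\Gamma_L=0$.

For each report $\omega_0$ on $v$ of type 1 or 2, condition on $\mathrm{act}_i(v)\pi_{\omega_0}$ and apply Claim 4 ii). Sum over $\omega_0$, and use $\chi_i(v)\Phi(v)\preceq\chi_i(v)$. This gives
$$\mathbb E[\mathrm{act}_i(v)\Phi(v)]\,G(v)\le\zeta\sum_{\omega\text{ of type }1,2}\mathbb E[\mathrm{act}_i(v)\pi_\omega W_\omega].$$

Add the terms of type 0 and sum over $v$. In the terms containing $V(v')$, use $\mathrm{act}_i(v)\preceq\chi_i(v)$, after which they sum to $\Gamma_{i+1}$. We obtain
$$\Gamma_i\le\zeta\Big(\kappa\sum_t\mathbb E[c_t\,\mathrm{Out}_{i-1}^t\mathrm{In}_i^t]+\Gamma_{i+1}\Big).$$

All these inequalities concern the same pseudo-distribution $\mathbb E$. Combining them, and multiplying Lemma 4 by $c_t$, gives
$$(1-2\varepsilon)\mathrm{OPT}\le\zeta^{L+1}\kappa\,(1+2L\eta)\,\mathbb E\sum_tc_t.$$
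Since $\zeta=1+O(L^{-2})$ and $L\ge K\ge1/\varepsilon$, the factor on the right is $1+O(\varepsilon)$. This proves Theorem 2, and with it Theorem 1. □

## 6 Conclusion

For every fixed accuracy, lot-sizing with arbitrary capacities and backlogging has one polynomial-size relaxation that serves for all non-negative linear costs. The monotonicity conditions of Bitran and Yanasse [5], on which the formulation of [23] relies, are therefore not needed for approximation.

The formulation is far too large for computation. Moreover, we have not shown that the equations linking the variables $\mu(R)$ can be generated in polynomial time, and an explicit construction is the first open question. A second is whether size polynomial in both $n$ and $1/\varepsilon$ is possible for lot-sizing. Finally, the repair in Claim 2 moves stock in both directions along a single time axis, so stock upper bounds and scenario trees would need further ideas.
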